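# SELF-MODELING REGRESSION WITH UNKNOWN LINKS: $K+1$ CURVES GENERICALLY IDENTIFY THE CLOCKS OF $K$ COMPONENTS

Claude

*Autonomous unpublished manuscript*

We consider regression curves $f_i(t)=H_i\big(t,z_1(c_{i1}t+b_{i1}),\dots,z_K(c_{iK}t+b_{iK})\big)$ in which $K$, the smooth shapes $z_k$, the shifts and scales, and the links $H_i$ are all unknown. The links may be nonlinear and may differ between individuals. They need only belong to a countable union of smooth parametric families, such as all polynomials. For almost all shapes, $K+1$ curves determine $K$ and all relative shifts and scales among representations with at most $K$ components. This requires that every component affects every curve, that the logarithmic scales are rationally independent, and that the observation interval is long relative to the admissible time transformations. The number $K+1$ is sharp when $K\ge2$ and linear links are admitted. In the real-analytic case any interval suffices, and shapes and links are determined too, up to local, possibly time-dependent transformations of the separate components. Within compact classes, $K$ and the relative shifts and scales are estimated consistently from a fixed number of curves. For polynomial links of bounded degree and almost all shifts and scales, the latter inherit the convergence rate of the curve estimates.

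*Key words and phrases.* Self-modeling regression, shape-invariant model, identifiability, curve registration, amenable group.

**1. Introduction.** A measured curve is often the joint effect of several processes, each of which runs early or late, fast or slowly, in a given individual. Human growth, with its prepubertal and pubertal components, is the standard example. Suppose that we observe

$$Y_{ij}=f_i(t_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\ j=1,\dots,T,\tag{1}$$

at points $t_{ij}$ of an interval $J$, and that

$$f_i(t)=H_i\big(t,z_1(g_{i1}t),\dots,z_K(g_{iK}t)\big),\qquad g_{ik}t:=c_{ik}t+b_{ik},\quad c_{ik}>0.\tag{2}$$

We call the $z_k$ *shapes*, the $g_{ik}$ *clocks* and the $H_i$ *links*. Only the shapes are common to all individuals. Two special cases have a long history.

*Shape-invariant model.* Here $K=1$ and $H_i(t,x)=a_ix+d_i$ [Lawton, Sylvestre and Maggio (1972)].

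*Two-component growth models.* Here $K=2$ and $H_i(t,x)=a_{i1}\phi(g_{i2}t)x_1+a_{i2}x_2$. The components add if $\phi\equiv1$, whereas a decreasing $\phi$ lets puberty switch off the first component [compare Stuetzle et al. (1980)].

Kneip and Gasser (1988) developed self-modeling nonlinear regression as a general method for estimating shapes and individual parameters together. Their framework allows several unknown shapes, but the way in which these combine must be specified in advance. Their consistency theorem assumes identifiability and lets both $n$ and $T$ grow. They prove identifiability for the shape-invariant model and leave general structures to be checked one at a time. They also stress that interpretable parameters cannot be obtained with no structural knowledge at all.

How the components interact is often what the investigator knows least about. We show that, for almost all shapes and under the conditions of Section 2, this knowledge is not needed to recover the number of components and their timing. Moreover, $K+1$ individuals are enough.

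The later theory of shape invariance mainly concerns one shape and a known link; see Kneip and Engel (1995), Gamboa, Loubes and Maza (2007) and Vimond (2010). The closest work on several shapes is linear. Harshman, Hong and Lundy (2003) and Hong and Harshman (2003) conjectured that component-specific shifts make factor models identifiable, and supported this by experiments. Zhang and Chen (2024) study additive models with shifts. That one more channel than sources can suffice is familiar from the blind identification of linear filters [Abed-Meraim, Loubaton and Moulines (1997)]. Heurtebise, Chehab, Ablin and Gramfort (2025) allow shifts and scales, but assume independent sources and an invertible linear mixture with $K$ channels per individual. The nonlinear results of Gresele et al. (2019) also rest on independence and invertible mixing. In (2) each individual supplies one scalar curve, and its link can be neither linear nor invertible.

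Section 2 treats identifiability and Section 3 estimation. The theorems are proved in the Appendix.

**2. Model identification.** Let $G$ be the group of increasing affine maps of $\mathbb R$, with composition as product, and write $[m]=\{1,\dots,m\}$.

DEFINITION 1. A *catalogue* is a countable collection of $C^\infty$ functions $H(t,x,\lambda)$ on $\mathbb R\times\mathbb R^L\times\mathbb R^q$, where $L,q\ge0$ may vary between members. A *representation with $L$ components* consists of arbitrary functions $\tilde z_1,\dots,\tilde z_L:\mathbb R\to\mathbb R$, clocks $\tilde g_{il}\in G$, and links $\tilde H_i$, each obtained from some member of the catalogue by fixing $\lambda$. Its curves $\tilde f_i$ are defined as in (2).

A catalogue is fixed throughout. It may contain all polynomials, all finite neural networks with a given smooth activation, and any countable list of smooth parametric mechanisms. The true representation (2) has links from the catalogue and $C^\infty$ shapes. Put $u_i(t)=(z_k(g_{ik}t))_{k\in[K]}$, and let $\partial_k$ denote differentiation with respect to $x_k$.

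Replacing $g_{ik}$ by $h_kg_{ik}$ and $z_k$ by $z_k\circ h_k^{-1}$ does not change the curves. The meaningful parameters are therefore the *relative clocks* $g_{nk}^{-1}g_{ik}$. Such a map takes an age of individual $i$ to the age at which individual $n$ reaches the same stage of component $k$.

STATEMENT OF THE PROBLEM. *Recover $K$ and the relative clocks from $f_1,\dots,f_n$ without knowing the shapes or the links, and describe the ambiguity that remains in these.*

ASSUMPTION 1. (a) The $nK$ numbers $\log c_{ik}$ are linearly independent over $\mathbb Q$.

(b) For all $i,k$, we have $\partial_kH_i(t,u_i(t))\ne0$ on a dense subset of $J$.

Part (a) holds with probability 1 if the scales have a joint density. Part (b) says that each component affects each curve.

DEFINITION 2. A statement holds for *almost all shapes* if, for every $z^0\in C^\infty(\mathbb R)^K$, it holds with probability 1 for

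$$z_k(s)=z_k^0(s)+\sum_{j\ge0}\xi_{kj}\frac{s^j}{j!},\tag{3}$$

where the $\xi_{kj}$ are independent and uniform on $[-1,1]$.

This is the notion of prevalence of Hunt, Sauer and Yorke (1992). Such a statement holds in particular on a dense subset of $C^\infty(\mathbb R)^K$. If $z^0$ is analytic, so is $z$.

DEFINITION 3. Let $D\subset G$ be compact, and let $N_K$ be the integer, depending only on $K$, defined after Lemma A. The interval $J$ is *long for $(K,D)$* if some point is mapped into the interior of $J$ by all products of at most $N_K$ elements of $D\cup D^{-1}$.

For each $D$ there are bounded intervals that are long. Conversely, any given nondegenerate interval is long when $D$ is close enough to the identity.

THEOREM 1. *Let $n\ge K+1$. For almost all shapes the following holds, simultaneously for all $J$, $D$, true links and true clocks. Suppose that Assumption 1 holds, that the true clocks lie in $D$, and that $J$ is long for $(K,D)$. Let a representation with $L\le K$ components and clocks in $D$ satisfy $\tilde f_i=f_i$ on $J$ for all $i$. Then $L=K$ and, after relabeling its components,*

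$$\tilde g_{ik}=h_kg_{ik}\qquad\text{for all }i,k,\tag{4}$$

*with some $h_1,\dots,h_K\in G$.*

The competing shapes $\tilde z_l$ need not even be continuous, and the competitor is not required to satisfy Assumption 1. The number of curves cannot be reduced.

PROPOSITION 1. *Suppose that the catalogue contains all linear links. If $K\ge2$ and $n\le K$, the conclusion of Theorem 1 fails for every true representation satisfying Assumption 1(a), whatever the interval.*

Indeed, take $L=n$, one clock $g\in D$ for all $i$ and $l$, and any invertible matrix $a=(a_{il})$. Put $\tilde H_i=\sum_la_{il}x_l$ and $\tilde z=a^{-1}f\circ g^{-1}$. This reproduces the curves, and all its relative clocks are the identity.

REMARKS. (a) Restrictions of the kind imposed are unavoidable. If $z_k=\exp$, a linear link absorbs the shifts, so there are exceptional shapes. If every smooth link were allowed, $\tilde H_i(t)=f_i(t)$ would need no component at all. If the intervals $\tilde g_{i1}J$ are disjoint, a single shape reproduces any curves.

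(b) The threshold comes from a count. The affine group has finite sets that are nearly invariant under all the clocks. On such a set of size $m$, the $K+1$ curves provide $(K+1)m$ values, which depend on only about $Km$ values of the shapes. A component with a wrong clock adds a fixed fraction of $m$ to the rank of the Jacobian, and a competitor has too few unknowns to allow this.

Shapes and links cannot be unique in general, since a transformation of the values of $z_k$ can be undone by the links. In the analytic case nothing else can happen. Call an analytic link $H(x)$ *rigid* if an identity $\sum_kv_k(x_k)\partial_kH(x)=0$ on an open box, with analytic $v_k$, forces all $v_k$ to vanish.

THEOREM 2. *Let $n\ge K+1$. For almost all shapes the following holds. Suppose that Assumption 1 holds on a nondegenerate interval $J$ of any length, and that a representation with $L\le K$ components and arbitrary clocks gives the same curves on $J$. Let the shapes and links of both representations be real analytic everywhere. Then $L=K$ and (4) holds, so that we may take $\tilde g_{ik}=g_{ik}$. Moreover:*

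(a) *There are a closed discrete set $E\subset\mathbb R$ and analytic functions $\psi_k(s,x)$, defined near $\{(s,z_k(s)):s\notin E\}$, such that $\partial_x\psi_k\neq0$, $\tilde z_k(s)=\psi_k(s,z_k(s))$, and*

$$\tilde H_i\big(t,\psi_1(g_{i1}t,x_1),\dots,\psi_K(g_{iK}t,x_K)\big)=H_i(t,x)\tag{5}$$

*identically in $(t,x)$ near every point $(t_0,u_i(t_0))$ with all $g_{ik}t_0\notin E$.*

(b) *If, for one $i$, neither $H_i$ nor $\tilde H_i$ depends on $t$ and $H_i$ is rigid, then $\partial_s\psi_k=0$ for all $k$.*

Thus agreement along $K+1$ curves forces an identity between the links in all their variables. In the language of Kneip and Gasser, the remaining unidentifiability is structural.

EXAMPLE 1: Growth. Consider the two-component model with nonzero amplitudes and a positive switch-off function from a smooth parametric family. Under the conditions of Theorem 1, three curves determine the relative timing of both components. One need not decide beforehand between addition, switch-off and the other mechanisms in the catalogue.

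EXAMPLE 2: Additive models. Suppose that both representations in Theorem 2 have links of the form $\sum_ka_{ik}x_k+p_i(t)$, with polynomial baselines of unknown degree. Differentiating (5) in $x_k$ shows that the amplitude ratios $a_{ik}/a_{nk}$ are identified as well.

EXAMPLE 3: Interaction. The link $a_1x_1+a_2x_2+a_3x_1^2x_2$ with $a_1a_3\ne0$ is rigid, because $\partial_1H/\partial_2H$ is not a product of a function of $x_1$ and a function of $x_2$. Among time-independent links, Theorem 2 then determines the whole model locally, up to the scale on which each component is measured.

**3. Estimation and consistency.** Let $J$ be compact, keep $n$ fixed and let $T\to\infty$. Write $\|f\|^2=\sum_i\int_Jf_i^2$.

ASSUMPTION 2. (a) Preliminary estimators satisfy $\|\hat f-f\|=O_P(r_T)$ for a known positive sequence $r_T\to0$.

(b) For $L=0,\dots,n-1$, the class $\mathscr M_L$ consists of the representations with $L$ components whose clocks lie in $D$, whose shapes lie in a given compact subset of $C(\mathbb R)$, and whose links come from finitely many members of the catalogue with $\lambda$ in compact sets.

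(c) $K\le n-1$, the true representation lies in $\mathscr M_K$, and $J$ is long for $(K,D)$.

Here $C(\mathbb R)$ carries the topology of compact convergence. For an equidistant design and independent centered errors with bounded variances, local polynomials give $r_T=T^{-s/(2s+1)}$ for any chosen $s$, since the curves are $C^\infty$ [Tsybakov (2009), Section 1.6].

DEFINITION 4. Let $\hat K$ be the smallest $L$ with $\min_{\mathscr M_L}\|\hat f-\tilde f\|\le r_T^{1/2}$, or $n-1$ if there is none. Let $\hat g$ be the clocks of any minimizer in $\mathscr M_{\hat K}$.

For two systems of clocks with $K$ components put

$$d(\tilde g,g)=\min_\tau\max_{i,k}\big|\tilde g_{n\tau(k)}^{-1}\tilde g_{i\tau(k)}-g_{nk}^{-1}g_{ik}\big|,$$

where $\tau$ ranges over permutations and $|\cdot|$ is the Euclidean norm of the two coefficients.

THEOREM 3. (a) *For almost all shapes, Assumptions 1 and 2 imply that $P(\hat K=K)\to1$ and that $d(\hat g,g)\to0$ in probability.*

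(b) *Fix true clocks whose $2nK$ coefficients are algebraically independent over $\mathbb Q$, as is the case for Lebesgue almost all clocks. For almost all shapes the following holds. If Assumptions 1 and 2 are satisfied and the links in $\mathscr M_K$ are polynomials in $(t,x)$ of bounded degree, then there is a constant $C$, depending on the truth and the class, such that*

$$d(\tilde g,g)\le C\|\tilde f-f\|\qquad\text{throughout }\mathscr M_K.\tag{6}$$

*Consequently $d(\hat g,g)=O_P(r_T)$.*

The exceptional shapes do not depend on the classes $\mathscr M_L$. In the design just described, part (b) gives the rate $T^{-1/2+\epsilon}$ for any prescribed $\epsilon>0$. Inequality (6) does not require the shapes or the links to be identifiable.

**4. Conclusions.** When components run on separate affine clocks, their number and relative timing can generically be learned without specifying how they interact. One more curve than there are components suffices. For analytic models the links and shapes are then determined up to the transformations in (5).

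Several restrictions remain. Two unknown shapes on the same clock are not covered, so a switch-off function must be parametric. The proof yields a large value of $N_K$. We make no claim about the cost of computing the estimator or about its limiting distribution.

## APPENDIX

The proofs borrow several ideas. Counting unknowns on nearly invariant sets is Tamari's (1957) argument for group rings. The stars in Lemma B are special cases of the linkage trees of Sturmfels and Zelevinsky (1993). Lemma C combines a decomposition in the spirit of Morse (1939) with the use of more generic points than parameters, as in Sontag (2002).

LEMMA A. *For $q\in\mathbb N$ and $\eta>0$ there is an integer $N(q,\eta)$ with the following property. Every $A\subset G$ with $|A|\le q$ admits a finite nonempty set $\Phi$ of products of at most $N(q,\eta)$ elements of $A\cup A^{-1}$ such that*

$$\sum_{a\in A}|a\Phi\,\triangle\,\Phi|\le\eta|\Phi|.\tag{7}$$

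PROOF. Commutators in $G$ are translations and commute with one another. The group generated by $A$ is therefore an image of the free metabelian group on $q$ generators. That group is solvable, hence amenable, and so contains a finite nonempty set $W$ satisfying (7) for its generators [Følner (1955)].

Let $N(q,\eta)$ be the largest word length in $W$, and let $\chi(\gamma)$ count the elements of $W$ mapped to $\gamma$. Then

$$\sum_{a\in A}\sum_\gamma|\chi(a^{-1}\gamma)-\chi(\gamma)|\le\eta\sum_\gamma\chi(\gamma).$$

Each side is the sum over $\nu\ge1$ of the corresponding side of (7) for the set $\{\chi\ge\nu\}$. Hence a nonempty level set satisfies (7). This last step is due to Namioka (1964). □

Put $N_K=N\big(2K(K+1),(K+1)^{-3}\big)$. Unless stated otherwise, from now on $n=K+1$.

Consider the true representation and a competitor with the same curves on $J$. Let $A$ be the set of their clocks. For a finite subset $\Phi$ of the group generated by $A$, put

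$$\Phi^+=\Phi\cup\bigcup_{a\in A}a\Phi,\qquad\Phi^-=\Phi\cap\bigcap_{a\in A}a\Phi.$$

Under (7), $|\Phi^+\setminus\Phi^-|\le\eta|\Phi|$. For $t$ with $\Phi t\subset J$, define $F_t:\mathbb R^{[K]\times\Phi^+}\to\mathbb R^{[n]\times\Phi}$ and $x(t)$ by

$$F_t(x)_{i,\gamma}=H_i\big(\gamma t,x_{1,g_{i1}\gamma},\dots,x_{K,g_{iK}\gamma}\big),\qquad x(t)_{k,\gamma}=z_k(\gamma t).$$

Define $\tilde F_t$ and $\tilde x(t)$ likewise, so that $F_t(x(t))=\tilde F_t(\tilde x(t))$. Let $X$ and $\tilde X$ be the Jacobians of $F_t$ and $\tilde F_t$ at these points.

Column $(k,\gamma)$ of $X$ is said to have *type* $k$. It vanishes outside the rows $(i,g_{ik}^{-1}\gamma)$, $i\in[n]$. Call it *complete* if all these $n$ rows belong to $[n]\times\Phi$, as they do when $\gamma\in\Phi^-$. The same terms apply to $\tilde X$.

Call $t$ *regular* if $\partial_kH_i(\gamma t,u_i(\gamma t))\ne0$ for all $i$, $k$ and $\gamma\in\Phi$. Every complete column of $X$ then has exactly $n$ nonzero entries.

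LEMMA B. *Let Assumption 1(a) hold and let $t$ be regular.*

(a) *The complete columns of $X$ are linearly independent.*

(b) *Let $a_1,\dots,a_n\in G$ and $S\subset\bigcap_ia_i\Phi$. For each $\gamma\in S$ let $y_\gamma$ be a nonzero vector that vanishes outside the rows $(i,a_i^{-1}\gamma)$ and is not a multiple of a complete column of $X$. Then at least $|S|/n$ of the $y_\gamma$ can be adjoined to the complete columns without destroying independence.*

PROOF. Let $\ell(g)$ be the logarithm of the slope of $g$, and put $\ell_{ik}=\ell(g_{ik})$.

STEP 1: Stars. A *star* consists of a center $m\in[n]$ and a bijection $\iota:[K]\to[n]\setminus\{m\}$. Given a star, put

$$e_m=\mathrm{id},\qquad e_{\iota(k)}=g_{mk}^{-1}g_{\iota(k)k},$$

and assign to row $(i,\gamma)$ the *position* $e_i\gamma\in G$. For each $i$, at most one row has a given position.

By Assumption 1(a) there is a $\mathbb Q$-linear map $\varphi:\mathbb R\to\mathbb Q$ with $\varphi(\ell_{ik})=0$ if $i\in\{m,\iota(k)\}$ and $\varphi(\ell_{ik})=-1$ otherwise. Order the positions totally by the value of $\varphi\circ\ell$, breaking ties in any fixed way. The *lowest part* of a nonzero vector is its restriction to the lowest position at which it does not vanish.

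The entries of a complete column $(k,\gamma)$ have positions $e_ig_{ik}^{-1}\gamma$. For $i=m$ and $i=\iota(k)$ this is $g_{mk}^{-1}\gamma$. For all other $i$ the value of $\varphi\circ\ell$ is larger by 1. Its lowest part thus has exactly two nonzero entries, with $i=m$ and $i=\iota(k)$.

At each position there is at most one such lowest part of each type. Any nontrivial combination of them has at least two nonzero entries. They are therefore independent, and remain so when one coordinate vector is adjoined. A family of vectors is independent if its lowest parts are independent at each position. This proves (a).

For (b) it suffices to find a star and at least $|S|/n$ vectors $y_\gamma$ whose lowest parts are single entries at distinct positions. We may first modify the $y_\gamma$ by multiples of complete columns.

STEP 2. Suppose that $a_i=hg_{ik}$ for all $i$, for some $k$ and some $h\in G$. Subtract from $y_\gamma$ a multiple of the complete column $(k,h^{-1}\gamma)$ so that its entry with $i=n$ vanishes. The result is nonzero. Hence some $i\le K$ carries a nonzero entry for at least $|S|/K$ of these vectors. A star with $m=n$ and $\iota(k)=i$ has the required property.

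STEP 3. Suppose that there are no such $k$ and $h$. We claim that for some star the $n$ elements $e_ia_i^{-1}$ are distinct. For this star, the entries of each $y_\gamma$ have distinct positions, so its lowest part is a single entry. At most $n$ of the $y_\gamma$ meet any one position, and (b) follows.

To prove the claim, choose a star uniformly at random. A tie between $i$ and $j$ means that $e_j^{-1}e_i=a_j^{-1}a_i$. The possible values of $e_j^{-1}e_i$ are:

- $g_{jk}^{-1}g_{ik}$, with probability $2/(nK)$ for each $k$;
- $g_{jk'}^{-1}g_{mk'}g_{mk}^{-1}g_{ik}$, with probability $1/(nK(K-1))$ for each $m\notin\{i,j\}$ and $k\ne k'$.

By Assumption 1(a) all these values have different slopes. A given pair therefore ties with probability at most $2/(nK)=\binom n2^{-1}$. Equality requires $a_j^{-1}a_i=g_{jk}^{-1}g_{ik}$ for some $k=k(i,j)$.

If every star had a tie, the union bound would force equality for all pairs. Applying $\ell$ and summing around any triangle $i,j,m$, Assumption 1(a) would give $k(i,j)=k(j,m)=k(m,i)$. Then $k$ would be constant and $a_ig_{ik}^{-1}$ would not depend on $i$, contrary to supposition. □

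LEMMA C. *For almost all shapes the following holds, for all true links and clocks and every competitor with the same curves on an interval $J$. Let $\Phi$ be a finite subset of the group generated by their clocks, let $U$ be a nonempty open set with $\Phi U\subset J$, and let $r\ge1$. Then there are $t\in U$ and a polynomial map $\sigma$ with $\sigma(0)=0$ such that*

$$\tilde F_t\big(\tilde x(t)+\sigma(y)\big)=F_t\big(x(t)+y\big)+O(|y|^{r+1}).\tag{8}$$

*In particular, $\operatorname{range}X\subset\operatorname{range}\tilde X$ at this $t$.*

PROOF. STEP 1: Reduction to one smooth system. Collect the link parameters, shifts and logarithmic scales of both representations in $\pi\in\mathbb R^p$. Choose rational $t_0,\dots,t_p\in U$ such that the $M=(p+1)|\Phi^+|$ points $\gamma t_\nu$, $\gamma\in\Phi^+$, are distinct. Each successive choice has to avoid only finitely many values.

Let $\xi\in\mathbb R^{KM}$ consist of the coefficients in (3) with $j<M$. By Lagrange interpolation, the affine map

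$$\xi\mapsto\big(x(t_0),\dots,x(t_p)\big)\tag{9}$$

is onto.

Write the elements of $\Phi$ as words in the clocks, and regard the differences

$$f_i(\gamma t_\nu)-\tilde F_{t_\nu}(w_\nu)_{i,\gamma}$$

as a $C^\infty$ function $\Psi(\xi,\pi,w)$. Here the values of the words, the curves and the links vary with $\pi$. The rule saying which coordinates of $w_\nu$ enter which row is kept fixed. The given representations provide a zero of $\Psi$, with $w_\nu=\tilde x(t_\nu)$.

The form of $\Psi$ is specified by finitely many discrete data, so only countably many forms occur. It suffices to treat one form and one $r$. Call a zero of $\Psi$ a *failure* if its $\pi$ produces the given discrete data and distinct points, but (8), with $w_\nu$ in place of $\tilde x(t_\nu)$, is solvable for no $\nu$.

Solvability of (8) is a semialgebraic condition on finitely many derivatives. The coefficient sequences that admit a failure thus form a projection of a Borel set, which is universally measurable. By Fubini's theorem we may fix the coefficients with $j\ge M$ and show that almost no $\xi$ admits a failure.

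STEP 2: A countable family of manifolds. By a *patch* we mean a submanifold of $(\xi,\pi,w)$-space with a global chart. For a patch $V$, let $\mathscr A_V$ be the countable ring generated by the components of $\Psi|_V$ and $\pi|_V$ and all their partial derivatives.

Start with the whole space. Whenever $V$ has been included and $h\in\mathscr A_V$, cover the hypersurface $\{h=0,\ dh\ne0\}$ of $V$ by countably many patches and include these. The resulting family is countable. By Sard's theorem, almost every $\xi$ is a regular value of the projections of all these patches to $\xi$-space. Fix such a $\xi$.

STEP 3: There is no failure. Let $\zeta=(\xi,\pi^0,w)$ be a zero of $\Psi$ with the given discrete data and distinct points. Let $V$ be a patch of the family that contains $\zeta$ and has least dimension. If $h\in\mathscr A_V$ vanishes at $\zeta$, minimality gives $dh(\zeta)=0$. By induction $h$ is *flat* at $\zeta$, meaning that all its derivatives vanish there. In particular $\Psi|_V$ is flat at $\zeta$.

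Let $\rho\le p$ be the rank of $d\pi|_V$ at $\zeta$. Its minors of order $\rho+1$ vanish at $\zeta$ and hence are flat. Choose $\rho$ components of $\pi$ with independent differentials, and let $V'$ be their local level manifold through $\zeta$. Flatness of the minors shows that $\pi-\pi^0$ is flat on $V'$ at $\zeta$. Therefore $\Psi(\cdot,\pi^0,\cdot)$ is flat on $V'$ at $\zeta$ too.

The tangent space of $V$ projects onto $\xi$-space, and (9), taken at $\pi^0$, is onto. The image of the tangent space of $V'$ thus has codimension at most $p$ in the product of the $p+1$ blocks $x(t_\nu)$. It must project onto one of the blocks, since otherwise it would be annihilated by $p+1$ independent functionals.

For this $\nu$, the map from $V'$ to $x(t_\nu)$ has a local smooth section through $\zeta$. The Taylor polynomial of order $r$ of the $w_\nu$-component of the section gives (8). □

PROOF OF THEOREM 1. Choose $\Phi$ by Lemma A with $\eta=n^{-3}$. Since $J$ is long and Assumption 1(b) holds, there is a nonempty open set $U$ of regular points with $\Phi U\subset J$. By Lemma C, at some $t\in U$ we have $\operatorname{range}X\subset\operatorname{range}\tilde X$. Lemma B(a) gives

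$$K|\Phi^-|\le\operatorname{rank}\tilde X\le K|\Phi^+|.\tag{10}$$

Call a complete column of $\tilde X$ *foreign* if it is nonzero and is not a multiple of a complete column of $X$. Apply Lemma B(b) with $a_i=\tilde g_{il}$. By the upper bound in (10), there are at most $nK\eta|\Phi|$ foreign columns of type $l$. There are also at most $\eta|\Phi|$ incomplete ones.

Suppose that, for some $k$, no column of $\tilde X$ were a nonzero multiple of a complete column of $X$ of type $k$. Then

$$\operatorname{rank}\tilde X\le(K-1)(1+\eta)|\Phi|+K(nK+1)\eta|\Phi|<K(1-\eta)|\Phi|,$$

because $nK^2+3K-1<n^3$. This contradicts (10).

Hence for each $k$ some column $(l,\gamma)$ of $\tilde X$ is a nonzero multiple of a complete column $(k,\gamma^*)$ of $X$. Comparing their rows gives $\tilde g_{il}=\gamma(\gamma^*)^{-1}g_{ik}$ for all $i$. By Assumption 1(a), one $l$ cannot serve two values of $k$. Thus $L=K$ and (4) holds.

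If $n>K+1$ and $K\ge2$, apply this result to the subsets of $K+1$ curves that contain curves $1$ and $n$. The relabeling is the same for all subsets, since the maps $g_{nk}^{-1}g_{1k}$ are distinct. For $K=1$, use the pairs $\{i,n\}$. □

PROOF OF THEOREM 2. By analyticity the curves agree on $\mathbb R$, and Assumption 1(b) holds there. Theorem 1 applies, and we take $\tilde g_{ik}=g_{ik}$. The functions $\psi_k$ will be defined from curve $n$ alone, so it again suffices to treat $n=K+1$.

STEP 1: Definition of $\psi_k$. Consider the analytic vector functions of $s$

$$\big(\partial_kH_i(t,u_i(t))\big|_{t=g_{ik}^{-1}s}\big)_{i\in[n]},\qquad\big(\partial_k\tilde H_i(t,\tilde u_i(t))\big|_{t=g_{ik}^{-1}s}\big)_{i\in[n]}.$$

In the preceding proof $U$ may be any nonempty open set of regular points. So for a dense set of $t$ these vectors are nonzero and proportional at $s=\gamma t$, for some $\gamma$ in the finite set $\Phi^+$. By analyticity they are proportional, with all entries nonzero, for every $s$ outside a closed discrete set $E$.

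For $s\notin E$ and $t=g_{nk}^{-1}s$, use the implicit function theorem to define $\psi_k(s,x)$ by $\psi_k(s,z_k(s))=\tilde z_k(s)$ and

$$\tilde H_n\big(t,\tilde u_{n1},\dots,\psi_k(s,x),\dots,\tilde u_{nK}\big)=H_n\big(t,u_{n1},\dots,x,\dots,u_{nK}\big).$$

Only the $k$th arguments are changed here, the others being evaluated at $t$. Near the graph of $z_k$ we have $\partial_x\psi_k\ne0$.

Let $\Delta_i(t,y)$ be the left side of (5) minus the right side, at $x=u_i(t)+y$. Its Taylor coefficients in $y$ are quotients of analytic functions of $t\in\mathbb R$. The constant terms vanish, and by proportionality so do the linear terms. By construction, $\Delta_n$ contains no pure power of any $y_k$.

Suppose that (a) is false. Let $r\ge2$ be the least degree in which some $\Delta_i$ has a coefficient that is not identically zero. Fix such an $i$, such a monomial, and a variable $y_k$ occurring in it.

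STEP 2: Choice of $\Phi$ and $t$. Let $\Phi_0$ satisfy (7) with $\eta=n^{-3}$. Its right translates then do so too. Let $\Phi$ satisfy (7) for $A\cup\Phi_0$, with $\eta<1/(2K|\Phi_0^+|^2)$. The sets $\Phi^\pm$ still refer to $A$.

At least half of the $\gamma\in\Phi$ satisfy $\Phi_0\gamma\subset\Phi$. Each set $\Phi_0^+\gamma$ meets at most $|\Phi_0^+|^2$ sets of this form. We can therefore select $\gamma_1,\dots,\gamma_R$ such that $\Phi_0\gamma_j\subset\Phi$, the sets $\Phi_0^+\gamma_j$ are disjoint, and

$$R\ge\frac{|\Phi|}{2|\Phi_0^+|^2}>K|\Phi^+\setminus\Phi^-|.\tag{11}$$

Outside a closed discrete set, $t$ is regular, $\Phi^+t$ avoids $E$, and the chosen coefficient is nonzero on $\Phi t$. By Lemma C, fix such a $t$ at which (8) holds. Let $P(y)$ be the vector whose entry $(i',\gamma)$ is the part of degree $r$ of $\Delta_{i'}\big(\gamma t,(y_{k',g_{i'k'}\gamma})_{k'}\big)$.

STEP 3: Each translate yields a nonzero polynomial. Consider the subsystem with rows $[n]\times\Phi_0\gamma_j$. For $\gamma\in\Phi_0^-\gamma_j$, write the chosen monomial in the variables of row $(i,g_{ik}^{-1}\gamma)$. It then contains $y_{k,\gamma}$. Its coefficient vector in $P$ is nonzero and is supported on the rows of column $(k,\gamma)$.

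This vector is not a multiple of that column. If the monomial is a pure power, the entry for curve $n$ vanishes. If it contains a second variable $y_{k',\gamma^*}$, it occurs in only one row, because $\gamma^*\gamma^{-1}=g_{ik'}g_{ik}^{-1}$ determines $i$.

By Lemma B, these coefficient vectors and the complete columns of the subsystem span a space of dimension at least $(K+1/n)|\Phi_0^-|>K|\Phi_0^+|$. One of the vectors therefore lies outside the range of the Jacobian of the subsystem. Hence there is a vector $w_j$, supported on $[n]\times\Phi_0\gamma_j$, with

$$w_j^{\mathrm T}X=0,\qquad w_j^{\mathrm T}P\not\equiv0.$$

The $R$ homogeneous polynomials $w_j^{\mathrm T}P$ involve disjoint sets of variables. Their common complex zero set has codimension $R$.

STEP 4: Contradiction. Introduce local coordinates $\tilde y$ by $\tilde x_{k,\gamma}=\psi_k\big(\gamma t,z_k(\gamma t)+\tilde y_{k,\gamma}\big)$. Then (8) provides an analytic map $y\mapsto\tilde y$, vanishing at 0, with

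$$F_t(x(t)+y)-F_t(x(t)+\tilde y)=P(\tilde y)+O(|y|^{r+1}).\tag{12}$$

This remains valid for small complex $y$. Let $Z$ be the complex analytic germ at 0 on which $y_{k,\gamma}=\tilde y_{k,\gamma}$ for all $k$ and all $\gamma\in\Phi^+\setminus\Phi^-$.

The left side of (12) equals $X(y-\tilde y)+O(|y|\,|y-\tilde y|)$. On $Z$ only complete columns are involved, so Lemma B(a) gives $y-\tilde y=O(|y|^r)$. Multiplying (12) by $w_j^{\mathrm T}$ and using $r\ge2$, we obtain $w_j^{\mathrm T}P(y)=O(|y|^{r+1})$ on $Z$. Thus all the $w_j^{\mathrm T}P$ vanish on the tangent cone of $Z$ at 0.

A nonempty complex analytic germ defined by $m$ equations has codimension at most $m$, and its tangent cone has the same dimension as the germ [Chirka (1989)]. Hence $R\le K|\Phi^+\setminus\Phi^-|$. This contradicts (11) and proves (a).

For (b), differentiate (5) in $t$ and in each $x_k$. At fixed $t$ this gives $\sum_kv_k(x_k)\partial_kH_i(x)=0$, with $v_k=c_{ik}\,\partial_s\psi_k/\partial_x\psi_k$. Rigidity forces $\partial_s\psi_k=0$. □

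PROOF OF THEOREM 3. (a) Each $\mathscr M_L$ is compact, and its curves are continuous functions that depend continuously on the representation. By Theorem 1, $\min_{\mathscr M_L}\|\tilde f-f\|>0$ for $L<K$. For the same reason, $\|\tilde f-f\|\to0$ within $\mathscr M_K$ implies $d(\tilde g,g)\to0$.

Since $\min_{\mathscr M_K}\|\hat f-\tilde f\|\le\|\hat f-f\|=O_P(r_T)$, we get $P(\hat K=K)\to1$. Every minimizer in $\mathscr M_K$ satisfies $\|\tilde f-f\|\le2\|\hat f-f\|$. This proves (a) and reduces (b) to (6).

(b) STEP 1: A limiting direction. If (6) fails, there is a sequence in $\mathscr M_K$ with $\delta:=d(\tilde g,g)>0$ and $\|\tilde f-f\|=o(\delta)$. We suppress its index and pass to subsequences freely. Since $\delta$ is bounded, part (a) shows that $\delta\to0$.

Relabel the components and absorb affine maps into the $\tilde z_k$ so that $\tilde g_{nk}=g_{nk}$ and

$$\tilde g_{ik}=g_{ik}+\delta\dot g_{ik}+o(\delta),$$

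with affine functions $\dot g_{ik}$. Here $\dot g_{nk}=0$ for all $k$, and we fix $(i,k)$ with $\dot g_{ik}\not\equiv0$. Retain $K+1$ curves, among them $i$ and $n$.

By algebraic independence, every group relation among the true clocks holds identically in their coefficients. So the map sending true clocks to competing ones extends to a homomorphism $\gamma\mapsto\tilde\gamma=\gamma+\delta\dot\gamma+o(\delta)$. Write $c(\gamma)$ for the slope of $\gamma$ and put $\beta_\gamma=\dot\gamma/c(\gamma)$. The chain rule gives

$$\beta_{g\gamma}(t)=\beta_\gamma(t)+\dot g(\gamma t)/c(g\gamma).\tag{13}$$

Now let $A$ consist of the true clocks only, and choose $\Phi$ by Lemma A with $\eta=n^{-3}$ and words of length at most $N_K$. Then $n|\Phi|>K|\Phi^+|$. Let $U$ be a bounded open interval whose closure is mapped by $\Phi$ into the interior of $J$.

STEP 2: Algebraic independence. For almost all shapes, no nonzero polynomial vanishes at $(t,x(t),x'(t))$ for all $t\in U$. To see this, list the monomials $M_1,\dots,M_q$ up to a given degree. The determinant $\det\big(M_j(t_\nu,x_\nu,x'_\nu)\big)_{j,\nu\le q}$ is a nonzero polynomial.

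Choose $t_\nu\in U$ so that it remains nonzero in the other arguments and the points $\gamma t_\nu$, $\gamma\in\Phi^+$, are distinct. By Hermite interpolation, the vectors $x(t_\nu),x'(t_\nu)$ have a joint density under (3). The determinant is therefore nonzero almost surely.

STEP 3: Elimination. The $1+n|\Phi|$ quantities $t$ and $\tilde f_j(\tilde\gamma t)$, $(j,\gamma)\in[n]\times\Phi$, are polynomials of bounded degree in $t$ and $K|\Phi^+|$ values of the competing shapes. As $n|\Phi|>K|\Phi^+|$, counting monomials yields a nonzero polynomial $P$, of degree bounded along the sequence, with

$$P\big(t,(\tilde f_j(\tilde\gamma t))_{j,\gamma}\big)=0\qquad\text{for all }t\in U.$$

Normalize the nonzero polynomial $P(t,F_t(x)+\delta v)$ in $(t,x,v)$ so that its coefficients have norm 1. Along a subsequence it converges to a polynomial $Q\ne0$.

Let $X=X(t,x)$ be the Jacobian of $F_t$ at $x$. Replacing $x$ by $x+\delta y$ has the same effect as replacing $v$ by $v+Xy+O(\delta)$. In the limit,

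$$Q(t,x,v+Xy)=Q(t,x,v)\qquad\text{for all }y.\tag{14}$$

Since $\|\tilde f-f\|=o(\delta)$, the quotient $\big(\tilde f_j(\tilde\gamma t)-f_j(\gamma t)\big)/\delta$ tends to $\dot\gamma(t)f_j'(\gamma t)$ in $L^2(U)$, and along a subsequence almost everywhere. Let $B$ be the diagonal matrix with entry $\beta_\gamma(t)$ in row $(j,\gamma)$. The limit vector is $B\big(\partial_tF_t+Xx'(t)\big)$, evaluated at $x=x(t)$. Hence

$$Q\big(t,x(t),B\partial_tF_t+BXx'(t)\big)=0\qquad\text{on }U.$$

By Step 2 and (14), $Q(t,x,B\partial_tF_t+BXy'+Xy)=0$ identically in $(t,x,y,y')$. It remains to show that the matrix $(X,\ BX)$ is onto for a dense set of $(t,x)$, since this forces $Q=0$.

STEP 4: Surjectivity. Take $(t,x)$ such that all the partial derivatives of links appearing in $X$ are nonzero and $\dot g_{ik}(\gamma t)\ne0$ for all $\gamma\in\Phi$. These points are dense, by Assumption 1(b) and because the links are polynomials.

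Suppose that $w\ne0$ and $w^{\mathrm T}X=w^{\mathrm T}BX=0$. Extend $w$ by zero to $[n]\times G$. Use a star with center $n$ and $\iota(k)=i$, and consider the highest position at which $w$ does not vanish.

For each $k'$, the rows of curves $n$ and $\iota(k')$ at this position share a column of type $k'$, all of whose other rows lie higher. If $w$ is nonzero on one of these two rows, $w^{\mathrm T}X=0$ makes it nonzero on both. Thus $w$ is nonzero on all $n$ rows at this position.

Let $(n,\gamma)$ and $(i,\gamma^*)$ be the two rows belonging to $k$, so that $g_{nk}\gamma=g_{ik}\gamma^*$. Comparing $w^{\mathrm T}X=0$ with $w^{\mathrm T}BX=0$ in their common column gives $\beta_\gamma(t)=\beta_{\gamma^*}(t)$. By (13) and $\dot g_{nk}=0$, this implies $\dot g_{ik}(\gamma^*t)=0$, a contradiction. □
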